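\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\HB{{\mathrm{\scriptscriptstyle HB}}}
\def\PHB{{\mathrm{\scriptscriptstyle PHB}}}
\def\cA{\mathcal{A}}

\title{On the Exact Price of Borrowing Information in Hierarchical Bayesian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the normal-means model with $d\ge4$ groups, adding a shared location hyperparameter replaces the James--Stein estimator by Lindley's estimator, and neither dominates the other. We ask whether some third estimator is as good as both. None is, even when the risk is integrated over compound symmetric effects of unknown scale. We determine exactly which fractions of the two risk savings can be attained together, and construct estimators that attain them. The best common fraction is $1-c_*/d+O(d^{-2})$, where $c_*\approx0.543$. We then show that borrowing is nevertheless free near the line of equal means. An explicit estimator dominates the James--Stein estimator everywhere and improves on Lindley's estimator in a thorn around that line, whose angle decays only like $(\log\|\mu\|)^{-2/(d-3)}$. Both this rate and its leading constant are best possible.
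\end{abstract}

\section{Introduction}
Hierarchical Bayes models let the data from one group inform the estimates for the others. Their basic example is the normal-means model, where the hierarchy leads to shrinkage estimators with exact frequentist guarantees \citep{LS72,ML12}. A Gaussian prior centered at zero gives the estimator of \citet{JS61}. An unknown center shared by the groups gives the estimator of \citet{L62}, which shrinks toward the grand mean.

\citet{GBP25} measure the information borrowed through this shared center by the difference between the integrated risks of the two estimators. For compound symmetric effects they show that the two risk curves cross once, the deeper hierarchy being better above a critical correlation. They also call for adaptive ways of choosing the depth. Their comparison raises a natural question. Must one choose at all, or can a single estimator follow the lower of the two curves? If it cannot, what is the least that one has to give up?

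Several lines of work bear on this question. Compromises between two shrinkage models go back to \citet{EM73}, and \citet{B84} studies how to do well on a submodel while limiting the risk elsewhere. The multiple shrinkage estimators of \citet{G86}, for which \citet{BSG26} recently obtained proper Bayes versions, adapt between targets. Their guarantee is dominance over the sample means, rather than over the component estimators. \citet{W91} gives an adaptive rule that matches the James--Stein and Lindley estimators in a large-sample comparison. Oracle inequalities for exponential weights \citep{LB06} hold in finite samples, but their constant additive remainder exceeds the entire risk saving when the means are widely spread. There are also many spherically symmetric estimators that dominate the James--Stein estimator \citep{K94,MT25}, but these cannot exploit a common level of the means. To our knowledge, the exact limits on matching both estimators have not been studied.

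Our approach rests on the fact that the risk saving of every estimator is a weight in a Hardy inequality. This is a form of the van Trees inequality \citep{GL95}, and the use of such energy inequalities in this model is due to \citet{Br71,Br80}. On the analytic side, the reduction of homogeneous Hardy weights to an eigenvalue problem on the sphere is standard \citep{HL15}, and sums of inverse squared distances to nested subspaces are treated by \citet{FTT09}. Our problem involves the maximum of two such weights, and a version of it in which the second weight is confined to a narrowing region.

We obtain three results. First, no estimator follows the lower integrated risk curve at all scales. Second, a scalar differential equation decides which fractions of the two savings can be guaranteed simultaneously, and its solution gives an estimator attaining them. Third, we find the sharp asymptotic width of the region in which an estimator that dominates the James--Stein estimator can also obtain the full benefit of the shared center.

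Section 2 describes the model and the risk savings. Section 3 states the results, Section 4 evaluates the constants, and Section 5 discusses what remains open. All proofs are in the Appendix.

\section{Two Hierarchies in the Normal-means Model}
Let $Y_{ij}\mid\mu_j\sim N(\mu_j,1)$ independently, for $i=1,\dots,n$ and $j=1,\dots,d$. Throughout, $d\ge4$ and $k=d-3$. Put
\[
X=\sqrt n\,(\bar Y_1,\dots,\bar Y_d)^\T\sim N_d(\theta,I_d),\qquad \theta=\sqrt n\,\mu .
\]
The risk is $R(\hat\mu,\mu)=E\|\hat\mu-\mu\|^2$, and the integrated risk under a distribution $G_0$ of the effects is $R(\hat\mu,G_0)=\int R(\hat\mu,\mu)\,dG_0(\mu)$. By the Rao--Blackwell theorem it is enough to consider estimators $\hat\mu=\delta(X)/\sqrt n$. We give $\hat\mu$ and $\delta$ the same subscript.

Let $1_d$ be the vector of ones. For $x\in\mathbb R^d$ write
\[
t=\frac{1_d^\T x}{\sqrt d},\quad x^\perp=x-\frac{t1_d}{\sqrt d},\quad r=\|x\|,\quad s=\|x^\perp\|,\quad \tau=\log r,\quad \xi=\artanh\frac tr .
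\]
Thus $\xi$ is Fisher's transform of the cosine between $x$ and $1_d$, and $\sech\xi=s/r$. The line of equal means corresponds to $\xi=\pm\infty$. Inside expectations these functions are evaluated at $X$.

The partial-hierarchical Bayes model takes $\mu_j\sim N(0,\sigma^2)$. The hierarchical Bayes model takes $\mu_j\mid\eta\sim N(\eta,\sigma^2)$, with a flat prior on $\eta$. The two empirical Bayes estimators compared by \citet{GBP25} are
\[
\delta_\PHB(x)=x-(k+1)\frac{x}{r^2},\qquad \delta_\HB(x)=x-k\frac{x^\perp}{s^2}.
\]
Define the \emph{saving} of an estimator over the sample means by
\[
S(\delta,\theta)=d-E_\theta\|\delta(X)-\theta\|^2=d-nR(\hat\mu,\mu).
\]
By the identity of \citet{S81}, the savings of the two estimators are
\begin{equation}\label{sav}
S_\PHB(\theta)=E_\theta\frac{(k+1)^2}{r^2},\qquad S_\HB(\theta)=E_\theta\frac{k^2}{s^2}\le k .
\end{equation}
Jensen's inequality gives
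\begin{equation}\label{jensen}
S_\PHB(\theta)\ge\frac{(k+1)^2}{r(\theta)^2+d},\qquad S_\HB(\theta)\ge\frac{k^2}{s(\theta)^2+d}.
\end{equation}

\section{Simultaneous Risk Comparisons}
Theorem \ref{T1} concerns the integrated risk. Propositions \ref{P1} and \ref{P2} give a construction and a constraint for the ordinary risk. Theorems \ref{T2} and \ref{T3}, our main results, show that the construction meets the constraint exactly in two problems.

Let $G_{\sigma,\Sigma}$ denote $N_d(0,\sigma^2\Sigma)$, and let $\Sigma_d(\rho)=(1-\rho)I_d+\rho1_d1_d^\T$.

\begin{theorem}\label{T1}
Suppose that $R(\hat\mu,G_{\sigma,I_d})\le R(\hat\mu_\PHB,G_{\sigma,I_d})$ for all $\sigma>0$. Then, for every positive definite $\Sigma$,
\begin{equation}\label{int}
\int_1^\infty\Big[\sigma^2\big\{R(\hat\mu_\PHB,G_{\sigma,\Sigma})-R(\hat\mu,G_{\sigma,\Sigma})\big\}_+\Big]^2\,\frac{d\sigma}{\sigma}<\infty .
\end{equation}
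Consequently, if $\Sigma=\Sigma_d(\rho)$ with $\rho<1$ close enough to $1$, there are arbitrarily large $\sigma$ for which $R(\hat\mu,G_{\sigma,\Sigma})>R(\hat\mu_\HB,G_{\sigma,\Sigma})$.
\end{theorem}

The gain from the shared center is of order $\sigma^{-2}$. By \eqref{int}, an estimator that loses nothing under independent effects cannot keep any fixed fraction of this gain at all large scales. To find the best compromise we use the vector field
\[
\nabla\xi=\frac1r\Big(\frac{1_d}{\sqrt d}-\frac{t\,x^\perp}{s^2}\Big),
\]
which is orthogonal to $x$ and has length $1/s$. For a function $P$ of $\xi$, set
\[
\cA P=2kP\tanh\xi-2\,\partial_\xi P-P^2 .
\]

\begin{proposition}\label{P1}
Let $\zeta(\tau)$ be bounded and Lipschitz. Let $P(\tau,\xi)$ be bounded, measurable, and Lipschitz in $\xi$ uniformly in $\tau$. Then the estimator
\begin{equation}\label{family}
\delta(x)=\delta_\PHB(x)+\zeta\,\frac{x}{r^2}+P\,\nabla\xi
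\end{equation}
has saving
\begin{equation}\label{sure}
S(\delta,\theta)=E_\theta\bigg[\frac{(k+1)^2-2\zeta'-\zeta^2}{r^2}+\frac{\cA P}{s^2}\bigg].
\end{equation}
\end{proposition}

The function $\zeta$ adjusts the shrinkage toward zero, while $P$ turns the estimate toward the line of equal means. Taking $\zeta=1$ and $P=k\tanh\xi$ gives $\delta_\HB$. We shall often use the identity
\begin{equation}\label{shift}
\cA(k\tanh\xi+p)=k^2-k(k+2)\sech^2\xi-2p'-p^2 .
\end{equation}
The next result applies to arbitrary estimators, not only to those of the form \eqref{family}.

\begin{proposition}\label{P2}
Suppose that $S(\delta,\theta)\ge r^{-2}m(\tau,\xi)$ whenever $s(\theta)>0$. Here $r,\tau,\xi$ are the coordinates of $\theta$, and $m$ is nonnegative, measurable and locally bounded. Then every compactly supported Lipschitz function $H(\tau,\xi)$ satisfies
\begin{equation}\label{hardy}
\iint\Big[4H_\xi^2\sech^k\xi+\big\{4H_\tau^2-(m-(k+1)^2)H^2\big\}\sech^{k+2}\xi\Big]\,d\xi\,d\tau\ge0 .
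\end{equation}
\end{proposition}

Call a pair $(a,b)\in[0,\infty)^2$ \emph{attainable} if some estimator satisfies
\[
S(\delta,\theta)\ge\max\{aS_\PHB(\theta),\,bS_\HB(\theta)\}\quad\text{for all }\theta .
\]
Let $\kappa_d$ be the supremum of those $\kappa$ for which $(\kappa,\kappa)$ is attainable. It is the share of the better estimator's saving that can be guaranteed without knowing which estimator is better. Define
\begin{equation}\label{V}
V_{a,b}(\xi)=k^2+\sech^2\xi-\max\{a(k+1)^2\sech^2\xi,\ bk^2\},
\end{equation}
and let $\psi_{a,b}$ solve $4\psi''=V_{a,b}\psi$ with $\psi(0)=1$ and $\psi'(0)=0$.

We also need one constant and one function. With $M$ denoting Kummer's confluent hypergeometric function, let $c_*\approx0.543$ be the unique root in $(0,2)$ of
\begin{equation}\label{cstar}
c\,M(1+c/8,\,3/2,\,1)=(2-\sqrt{2c})\,M(c/8,\,1/2,\,1),
\end{equation}
and put
\[
\Psi(z)=\begin{cases}e^{-z^2/4}M(c_*/8,\,1/2,\,z^2/2),&|z|\le\sqrt2,\\[2pt]
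\Psi(\sqrt2)\,e^{-\sqrt{c_*}(|z|-\sqrt2)/2},&|z|>\sqrt2 .\end{cases}
\]

\begin{theorem}\label{T2}
Let $d\ge4$.
\begin{enumerate}
\item[(i)] The pair $(a,b)$ is attainable if and only if $\psi_{a,b}$ has no zero. In that case it is attained by \eqref{family} with $\zeta=0$ and $P=k\tanh\xi+2\psi_{a,b}'/\psi_{a,b}$.
\item[(ii)] No pair $(1,b)$ with $b>0$ is attainable. In particular, no estimator is everywhere as good as both $\hat\mu_\PHB$ and $\hat\mu_\HB$.
\item[(iii)] The pair $(\kappa_d,\kappa_d)$ is attainable, $\kappa_d<1$, and
\[
\frac{c_*-6/k}{k+2}\le1-\kappa_d\le\frac{c_*}{k}.
\]
\item[(iv)] Let $\delta_*$ be \eqref{family} with $\zeta=0$ and $P=k\tanh\xi+2\sqrt k\,(\Psi'/\Psi)(\sqrt k\,\xi)$. Then $S(\delta_*,\cdot)\ge(1-c_*/k)\max\{S_\PHB,S_\HB\}$, and for all $\mu$,
\begin{equation}\label{add}
R(\hat\mu_*,\mu)\le\min\{R(\hat\mu_\PHB,\mu),\,R(\hat\mu_\HB,\mu)\}+\frac{c_*}{n}.
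\end{equation}
\end{enumerate}
\end{theorem}

Thus $\kappa_d=1-c_*/d+O(d^{-2})$. For comparison, always using $\hat\mu_\HB$ guarantees the share $\alpha_d=k^2/(k+1)^2=1-2/d+O(d^{-2})$, while always using $\hat\mu_\PHB$ guarantees no positive share. Adapting therefore removes about $73\%$ of the worst-case relative loss of the deeper hierarchy when $d$ is large, and no procedure removes more. The bounds in (iv) can be integrated against any $G_0$.

The two ends of the trade-off are quite different. Taking $\zeta=0$ and $P=k\tanh\xi$ gives the saving $S_\HB+E_\theta r^{-2}$, so one can dominate $\hat\mu_\HB$ and keep more than the share $\alpha_d$ of $S_\PHB$. By (ii), an estimator that dominates $\hat\mu_\PHB$ keeps no uniform share of $S_\HB$. One might conclude that such an estimator cannot borrow at all. In fact it can borrow fully on a large set. For $c>0$ define the thorn
\[
\Theta(c)=\bigg\{\theta:\ \|\theta\|>1,\quad \Big(\frac{\|\theta^\perp\|}{\|\theta\|}\Big)^{d-3}\le\frac{c}{\log^2\|\theta\|}\bigg\},
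\]
and set
\[
B_d=\int_{\mathbb R}\sech^{k+2}\xi\,d\xi=\frac{\sqrt\pi\,\Gamma((d-1)/2)}{\Gamma(d/2)},\qquad \gamma_d=\frac{B_d}{8(d-3)}.
\]

The estimator that we use has an angular and a radial part. For the angular part, let
\[
K(\xi)=\int_0^\xi\cosh^k u\int_0^u\sech^{k+2}y\,dy\,du .
\]
For $0<\Lambda<1$, let $\xi_\Lambda$ be the first positive point at which $2\Lambda K'/(4+\Lambda K)$ equals $k\tanh\xi$. Its existence is part of Lemma \ref{L1}. Put
\begin{equation}\label{PL}
P_\Lambda(\xi)=\begin{cases}2\Lambda K'(\xi)/\{4+\Lambda K(\xi)\},&|\xi|\le\xi_\Lambda,\\ k\tanh\xi,&|\xi|>\xi_\Lambda .\end{cases}
\end{equation}
For the radial part, let $\beta=(1+1/\log4)/4<1/2$ and $r_0^2=d-2-\beta$, and put
\begin{equation}\label{rad}
\begin{gathered}
\ell=4+\{\log(r/r_0)\}_+,\qquad \Lambda(\tau)=\frac1{\ell^2}\Big(1+\frac1{\log^2\ell}\Big),\\
\zeta(\tau)=\begin{cases}d-2-r^2,&r\le r_0,\\ \ell^{-1}(1+1/\log\ell),&r>r_0.\end{cases}
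\end{gathered}
\end{equation}
Let $\delta_\circ$ be \eqref{family} with this $\zeta$ and with $P(\tau,\xi)=P_{\Lambda(\tau)}(\xi)$.

\begin{theorem}\label{T3}
Let $d\ge4$.
\begin{enumerate}
\item[(i)] The risk of $\hat\mu_\circ$ is strictly smaller than that of $\hat\mu_\PHB$ everywhere. It is strictly smaller than that of $\hat\mu_\HB$ for all $\theta\in\Theta(\gamma_d)$ outside a bounded set.
\item[(ii)] If $c>\gamma_d$, no estimator is both as good as $\hat\mu_\PHB$ everywhere and as good as $\hat\mu_\HB$ for all $\theta\in\Theta(c)$ outside a bounded set.
\item[(iii)] There is an absolute constant $C$ such that $R(\hat\mu_\circ,\mu)<R(\hat\mu_\HB,\mu)$ whenever
\begin{equation}\label{unif}
(d-3)\log\bigg\{1+\frac{\bar\mu^2}{n^{-1}+d^{-1}\sum_j(\mu_j-\bar\mu)^2}\bigg\}\ge C\log\big\{d\log(d+n\|\mu\|^2)\big\},
\end{equation}
where $\bar\mu=d^{-1}\sum_j\mu_j$.
\end{enumerate}
\end{theorem}

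By (i) and (ii), borrowing is free far out in $\Theta(c)$ if and only if $c\le\gamma_d$. For example, when all the means equal a large common value, $\hat\mu_\circ$ has risk below $3/n$ and $\hat\mu_\PHB$ has risk close to $d/n$. This gain is obtained with no loss against $\hat\mu_\PHB$ at any $\mu$.

Part (iii) is non-asymptotic. If $d$ is large and $\log\|\theta\|\le d$, it only requires the ratio inside the first logarithm to exceed a multiple of $(\log d)/d$. For fixed $n$ and weakly correlated compound symmetric effects, this ratio is typically of order $\rho+1/d$. The requirement is therefore within a factor of order $\log d$ of the critical correlation, of order $1/d$, reported by \citet{GBP25}.

The radial part of $\delta_\circ$ uses an idea of \citet{MT25}, who showed by a sign-change argument that the James--Stein risk can be improved by an amount of order $(\|\theta\|\log\|\theta\|)^{-2}$. The angular part collects this small improvement from each sphere and spends it near the line of equal means. The iterated logarithm in \eqref{rad} comes from classical non-oscillation theory \citep{H48}, and the exponent $d-3$ is the one in the Brownian thorn test of \citet{IM65}.

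\section{Numerical Illustration}
Summing the two series in \eqref{cstar} gives $c_*\approx0.543$. Table \ref{tab} evaluates the formulas of Section 3. No simulation is involved, and the proofs do not use these values. For $d=100$, the dimension used in the numerical study of \citet{GBP25}, Theorem \ref{T2} places $\kappa_d$ between $0.9943$ and $0.9952$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
$d$&5&10&20&100\\ \hline
Share $\alpha_d$ guaranteed by $\hat\mu_\HB$&0.444&0.766&0.892&0.980\\
Share $1-c_*/k$ guaranteed by $\hat\mu_*$&0.728&0.922&0.968&0.994\\
$\gamma_d$&0.0833&0.0153&0.00428&0.000325\\
Boundary at $\|\theta\|=10^3$&0.0017&0.10&0.33&0.78\\
Boundary at $\|\theta\|=10^9$&0.00019&0.054&0.26&0.75\\ \hline
\end{tabular}
\caption{Guaranteed shares, and the value of $\sum_j(\mu_j-\bar\mu)^2/\sum_j\mu_j^2$ on the boundary of $\Theta(\gamma_d)$.}\label{tab}
\end{table}

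The last two rows show how slowly the critical thorn narrows when $d$ is large. They describe its shape only, since Theorem \ref{T3}(i) excludes a bounded set whose radius we have not computed.

\section{Discussion}
Not knowing whether to include the shared center has a positive price, which Theorem \ref{T2} determines for every $d\ge4$. That price need not be paid where the means are nearly equal. Theorem \ref{T3} shows that protection against any loss relative to the shallower model is compatible with full borrowing there, and it locates the boundary at which this stops.

Our estimators are not posterior means. However, generalized Bayes rules form a complete class in this model \citep{Br71}, so each guarantee above is also met by a generalized Bayes rule. It would be useful to identify such priors explicitly.

The constant $c_*$ is optimal for the relative saving, but we do not claim that it is optimal in the additive bound \eqref{add}. The constant $C$ in \eqref{unif} has not been optimized. We also do not know whether an estimator dominating $\hat\mu_\PHB$ can match $\hat\mu_\HB$ on the whole line of equal means, including its bounded part. Unequal group sizes and an unknown error variance are not covered.

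\section*{Appendix}
We first outline the two main arguments and then give complete proofs.

\subsection*{Sketch of the proof of Theorem \ref{T2}:}
\begin{enumerate}
\item If $\psi_{a,b}>0$, the stated choice of $P$ makes the integrand in \eqref{sure} equal to $\max\{a(k+1)^2/r^2,\,bk^2/s^2\}$.
\item If $(a,b)$ is attainable, then \eqref{hardy} at large scales shows that $-4\partial_\xi^2+V_{a,b}$ is nonnegative. This rules out a zero of $\psi_{a,b}$.
\item In the variable $z=\sqrt k\,\xi$, the potential $V_{1,1}$ is within a constant of $-k(2-z^2)_+$. The operator $-4\partial_z^2-(2-z^2)_+$ has ground state $\Psi$ and eigenvalue $-c_*$.
\end{enumerate}

\subsection*{Sketch of the proof of Theorem \ref{T3}:}
\begin{enumerate}
\item The radial part produces a surplus $\Lambda/r^2$ in \eqref{sure}, together with a term near the origin whose expectation is positive.
\item The angular part costs at most this surplus. For $|\xi|>\xi_\Lambda$ it raises the integrand above that of $\delta_\HB$, and $\sech^k\xi_\Lambda\sim\gamma_d\Lambda$.
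\item Conversely, a test function adapted to the boundary of $\Theta(c)$ reduces \eqref{hardy} to Hardy's inequality on a half-line. Its sharp constant forces $c\le\gamma_d$.
\end{enumerate}

\subsection*{Proofs of the main results:}
We begin with the properties of the angular part.

\begin{lemma}\label{L1}
For $0<\Lambda<1$, the point $\xi_\Lambda$ exists and is monotone in $\Lambda$. The functions $P_\Lambda$ are uniformly bounded and uniformly Lipschitz. Moreover:
\begin{enumerate}
\item[(a)] $\cA P_\Lambda\ge-\Lambda\sech^2\xi$ for $\xi\ne\pm\xi_\Lambda$;
\item[(b)] $\sech^k\xi_\Lambda=\gamma_d\Lambda\{1+O(\Lambda^{1/k})\}$ as $\Lambda\to0$, with $d$ fixed;
\item[(c)] $\cosh^{k/2}\xi_\Lambda\le2d^2/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $K$ is even and nonnegative, and $K''-kK'\tanh\xi=\sech^2\xi$. As $\xi\to\infty$,
\begin{equation}\label{Kas}
K'=\frac{B_d}{2}\cosh^k\xi\,\{1+O(e^{-\xi})\},\qquad K=\frac{B_d}{2k}\cosh^k\xi\,\{1+O(e^{-\xi})\}.
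\end{equation}
Put $v=1+\Lambda K/4\ge1$ and $p=2v'/v$, so that $p$ is the first expression in \eqref{PL}. Then $p(0)=0$, $p'(0)=\Lambda/2<k$, and $p\to2k$ at infinity. Hence $\xi_\Lambda$ exists, and $0<p<k\tanh\xi$ on $(0,\xi_\Lambda)$. For $\xi>0$, $p$ increases with $\Lambda$, so $\xi_\Lambda$ is monotone. Also
\begin{equation}\label{Ap}
\cA p=-\frac{4(v''-kv'\tanh\xi)}{v}=-\frac{\Lambda\sech^2\xi}{v}\ge-\Lambda\sech^2\xi .
\end{equation}
Since $|P_\Lambda|\le k$, the equality in \eqref{Ap} bounds $P_\Lambda'$ uniformly.

(a) For $|\xi|<\xi_\Lambda$ this is \eqref{Ap}. At $\xi_\Lambda$ the functions $p$ and $k\tanh\xi$ agree, and the derivative of $p$ is at least that of $k\tanh\xi$. So $\cA(k\tanh\xi)\ge\cA p\ge-\Lambda\sech^2\xi$ at that point. By \eqref{shift},
\[
\cosh^2\xi\;\cA(k\tanh\xi)=k^2\cosh^2\xi-k(k+2).
\]
This increases with $|\xi|$, so the inequality persists for $|\xi|>\xi_\Lambda$.

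(b) The equation defining $\xi_\Lambda$ reads $4/\Lambda=2K'/(k\tanh\xi)-K$. The right side is bounded on bounded subsets of $(0,\infty)$, so $\xi_\Lambda\to\infty$ as $\Lambda\to0$. By \eqref{Kas} the right side equals $4\gamma_d\cosh^k\xi\,\{1+O(e^{-\xi})\}$, and (b) follows.

(c) The integral $\int_0^\xi\sech^{k+2}y\,dy=\int_0^{\tanh\xi}(1-u^2)^{k/2}du$ is concave in $\tanh\xi$ for $\xi\ge0$. It is therefore at least $(B_d/2)\tanh\xi$, which gives $K\ge4\gamma_d(\cosh^k\xi-1)$. Since $1-u\le1-u^2\le1$ on $[0,1]$, we have $4/(k+2)\le B_d\le2$. Thus $1/(2d^2)\le\gamma_d\le1$, and $v\ge\gamma_d\Lambda\cosh^k\xi$. The function $v\sech^{k/2}\xi$ equals $1$ at zero and has logarithmic derivative $(p-k\tanh\xi)/2\le0$ on $[0,\xi_\Lambda]$. Hence $\gamma_d\Lambda\cosh^{k/2}\xi_\Lambda\le1$.
\end{proof}

\subsection*{Proof of Theorem \ref{T1}:}
We use a cutoff argument of the kind introduced by \citet{Bl51}. Put $g=\delta-\delta_\PHB$. Under $G_{\sigma,\Sigma}$, the marginal law of $X$ is $N_d(0,\Omega)$ with $\Omega=I_d+n\sigma^2\Sigma$, and the posterior mean of $\theta$ is $X-\Omega^{-1}X$. Whenever the integrated risk of $\hat\mu$ is finite, it follows that
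\begin{equation}\label{diff}
n\{R(\hat\mu,G_{\sigma,\Sigma})-R(\hat\mu_\PHB,G_{\sigma,\Sigma})\}=E_\Omega\big(\|g\|^2+2g^\T q_\Omega\big),
\end{equation}
where $q_\Omega(x)=\Omega^{-1}x-(d-2)x/r^2$.

For $\Omega=\nu I_d$ with $\nu>1$, write $\phi_\nu$ for the density, $E_\nu$ for the expectation, and $A(\nu)=E_\nu\|g\|^2$. Direct calculation gives
\[
E_\nu\|q_{\nu I}\|^2=\frac2\nu,\qquad q_{\nu I}\,\phi_\nu=\frac{2x}{r^2}\,\partial_\nu(\nu\phi_\nu).
\]
The hypothesis says that $A(\nu)\le-2E_\nu(g^\T q_{\nu I})$. In particular $A(\nu)\le8/\nu$, which justifies the changes in the order of integration below.

Let $h(u)=\min\{u,1,(2-u/L)_+\}$ for $u\ge0$, where $L>1$. Multiply the inequality $A(\nu)\le-2E_\nu(g^\T q_{\nu I})$ by $h(\log\nu)^2$ and integrate by parts in $\nu$. With $h$ and $h'$ evaluated at $\log\nu$, and using $E_\nu r^{-2}=1/\{(d-2)\nu\}$, we get
\[
\int_1^\infty Ah^2\,d\nu\le8\int_1^\infty hh'\,E_\nu\frac{g^\T X}{r^2}\,d\nu
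\le8\Big(\int_1^\infty Ah^2\,d\nu\Big)^{1/2}\Big(\frac{1+1/L}{d-2}\Big)^{1/2}.
\]
Letting $L\to\infty$ and recalling that $A$ is bounded, we obtain $\int_1^\infty A(\nu)\,d\nu<\infty$.

For general $\Sigma$, take $\nu=1+n\sigma^2\lambda_{\max}(\Sigma)$. The eigenvalues of $\Omega/\nu$ lie in a fixed compact subset of $(0,1]$. Hence the $N_d(0,\Omega)$ density is at most $C_1\phi_\nu$, and $E_\Omega\|q_\Omega\|^2\le C_1/\nu$, with $C_1$ independent of $\sigma$. By \eqref{diff}, the positive part in \eqref{int} is at most $2C_1\{A(\nu)/\nu\}^{1/2}$. The integral in \eqref{int} is therefore bounded by a multiple of $\int_1^\infty A(\nu)\,d\nu$.

Finally, take $\Sigma=\Sigma_d(\rho)$. By \eqref{sav} and dominated convergence, the quantity $n^2\sigma^2\{R(\hat\mu_\PHB,G_{\sigma,\Sigma})-R(\hat\mu_\HB,G_{\sigma,\Sigma})\}$ converges as $\sigma\to\infty$ to
\[
\frac1{1-\rho}\bigg[k-(k+1)^2E\Big\{\chi^2_{d-1}+\frac{1+(d-1)\rho}{1-\rho}\chi_1^2\Big\}^{-1}\bigg],
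\]
where the two chi-squared variables are independent. The expectation tends to zero as $\rho\uparrow1$, so the limit is positive for $\rho$ near $1$. If $\hat\mu$ were as good as $\hat\mu_\HB$ for all large $\sigma$, the integral in \eqref{int} would diverge. \qed

\subsection*{Proof of Proposition \ref{P1}:}
Put $\omega=x^\perp/s$. The coordinates $(\tau,\xi,\omega)$ are orthogonal, and
\begin{equation}\label{coord}
\|\nabla\tau\|=\frac1r,\qquad\|\nabla\xi\|=\frac1s,\qquad dx=e^{(k+3)\tau}\sech^{k+2}\xi\;d\tau\,d\xi\,d\omega .
\end{equation}
Let $g(x)=\delta(x)-x$, and let $\phi$ be the $N_d(\theta,I_d)$ density. Then $\|g\|^2=(\zeta-k-1)^2/r^2+P^2/s^2$ has finite expectation, and $S(\delta,\theta)=2\int g^\T\nabla\phi\,dx-E_\theta\|g\|^2$. By \eqref{coord},
\[
\int g^\T\nabla\phi\,dx=\int e^{(k+1)\tau}\big\{(\zeta-k-1)\sech^{k+2}\xi\;\partial_\tau\phi+P\sech^k\xi\;\partial_\xi\phi\big\}\,d\tau\,d\xi\,d\omega .
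\]
Integrate the first term by parts in $\tau$ and the second in $\xi$. The boundary terms vanish because $k\ge1$, and all integrals converge absolutely because $E_\theta s^{-2}<\infty$. The result is
\[
-E_\theta\bigg[\frac{\zeta'+(k+1)(\zeta-k-1)}{r^2}+\frac{\partial_\xi P-kP\tanh\xi}{s^2}\bigg].
\]
Doubling this and subtracting $E_\theta\|g\|^2$ gives \eqref{sure}. \qed

\subsection*{Proof of Proposition \ref{P2}:}
The risk of $\delta$ is bounded, so $E_\theta\|g\|^2$ is bounded, where $g(x)=\delta(x)-x$. Hence the bias $\bar g(\theta)=E_\theta g$ is smooth, and $\operatorname{div}\bar g=E_\theta\{(X-\theta)^\T g\}$. It follows that $S(\delta,\theta)\le-2\operatorname{div}\bar g-\|\bar g\|^2$. For a compactly supported Lipschitz function $f$ on $\mathbb R^d$, we therefore have
\[
\int S(\delta,\theta)f^2\,d\theta\le\int\big(4f\,\bar g^\T\nabla f-\|\bar g\|^2f^2\big)\,d\theta\le4\int\|\nabla f\|^2d\theta .
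\]
Take $f=r^{-(k+1)/2}H(\tau,\xi)$. By \eqref{coord},
\begin{align*}
r^{-2}mf^2\,d\theta&=mH^2\sech^{k+2}\xi\;d\tau\,d\xi\,d\omega,\\
4\|\nabla f\|^2d\theta&=\big[\{2H_\tau-(k+1)H\}^2\sech^{k+2}\xi+4H_\xi^2\sech^k\xi\big]\,d\tau\,d\xi\,d\omega .
\end{align*}
The term $HH_\tau$ integrates to zero, and \eqref{hardy} follows. \qed

\subsection*{Proof of Theorem \ref{T2}:}
(i) Write $V=V_{a,b}$, $\psi=\psi_{a,b}$ and
\[
Q_{a,b}(F)=\int_{\mathbb R}(4F'^2+VF^2)\,d\xi,\qquad F\in H^1(\mathbb R).
\]
We show that positivity of $\psi$, attainability of $(a,b)$, and nonnegativity of $Q_{a,b}$ are equivalent.

Suppose that $\psi>0$, and put $p=2\psi'/\psi$. Then $2p'=V-p^2\le k^2+1-p^2$ on $\mathbb R$. If $p<-\sqrt{k^2+1}$ at some point, this inequality forces $p$ to blow up at a finite point to the right. If $p>\sqrt{k^2+1}$, it forces a blow-up to the left. Hence $p$ is bounded, and so is $p'$. Proposition \ref{P1} and \eqref{shift} now give
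\[
S(\delta,\theta)=E_\theta\frac{k^2+\sech^2\xi-V}{s^2}=E_\theta\max\Big\{\frac{a(k+1)^2}{r^2},\frac{bk^2}{s^2}\Big\}.
\]
By \eqref{sav}, the pair $(a,b)$ is attained.

Suppose next that $(a,b)$ is attainable. By \eqref{jensen}, Proposition \ref{P2} applies with
\[
m=\max\Big\{\frac{a(k+1)^2r^2}{r^2+d},\ \frac{bk^2r^2}{s^2+d}\Big\}.
\]
As $\tau\to\infty$, this converges to $m_\infty=\max\{a(k+1)^2,\,bk^2\cosh^2\xi\}$, locally uniformly in $\xi$. Let $F$ be Lipschitz with compact support, and let $h$ be smooth, supported in $[1,2]$, with $\int h^2=1$. Insert $H=L^{-1/2}h(\tau/L)F(\xi)\cosh^{k/2}\xi$ in \eqref{hardy} and let $L\to\infty$. The term in $H_\tau$ is $O(L^{-2})$, so
\[
\int\big[(2F'+kF\tanh\xi)^2-\{m_\infty-(k+1)^2\}F^2\sech^2\xi\big]\,d\xi\ge0 .
\]
After the cross term is integrated by parts, the left side is $Q_{a,b}(F)$. Since $V$ is bounded, the inequality extends to $H^1(\mathbb R)$ by density.

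Finally, suppose that the even function $\psi$ has a first positive zero $\xi_1$. Then $\psi'(\xi_1)<0$. Let $F=\psi1_{[-\xi_1,\xi_1]}$, and let $F_1$ be smooth with compact support and $F_1(\pm\xi_1)=1$. Integration by parts gives
\[
Q_{a,b}(F+\epsilon F_1)=16\epsilon\,\psi'(\xi_1)+O(\epsilon^2),
\]
which is negative for small $\epsilon>0$. This proves the equivalence.

(ii) The function $F=\sech^{k/2}\xi$ solves $4F''=V_{1,0}F$, so $Q_{1,0}(F)=0$. For $b>0$ we have $V_{1,b}\le V_{1,0}$, with strict inequality for large $|\xi|$. Hence $Q_{1,b}(F)<0$.

(iv) Equation \eqref{cstar} has a root in $(0,2)$, as one sees by comparing its two sides at the endpoints. For any root, \eqref{cstar} says exactly that the two pieces of $\Psi$ have the same derivative at $\sqrt2$. Together with Kummer's equation, this shows that $\Psi$ is a positive, exponentially decaying solution of
\begin{equation}\label{Psi}
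4\Psi''=\{c_*-(2-z^2)_+\}\Psi .
\end{equation}
Solutions for two different roots would be orthogonal, which is impossible for positive functions. So the root is unique.

The function $\Psi'/\Psi$ is bounded and Lipschitz. Proposition \ref{P1}, \eqref{shift} and \eqref{Psi} give
\[
S(\delta_*,\theta)=E_\theta\frac{k^2+\sech^2\xi+(2k-k^2\xi^2)_+-kc_*}{s^2}.
\]
Since $\cosh^2\xi\ge1+\xi^2$,
\[
k(k+2)\sech^2\xi-k^2\le\frac{2k-k^2\xi^2}{1+\xi^2}\le(2k-k^2\xi^2)_+ .
\]
The numerator in $S(\delta_*,\theta)$ is therefore at least $\max\{(k+1)^2\sech^2\xi,\,k^2\}-kc_*$. Consequently
\[
S(\delta_*,\cdot)\ge\max\{S_\PHB,S_\HB\}-\frac{c_*}{k}S_\HB .
\]
Both assertions follow, the second because $S_\HB\le k$.

(iii) The condition $Q_{a,b}\ge0$ defines a closed set of pairs. Thus $\kappa_d<1$ by (ii), and $(\kappa_d,\kappa_d)$ is attainable. Part (iv) gives $1-\kappa_d\le c_*/k$.

For the other bound, write $\kappa=\kappa_d$ and $z=\sqrt k\,\xi$. From $\sech^2\xi\ge1-\xi^2$ we get $\{(k+1)^2\sech^2\xi-k^2\}_+\ge k(2-z^2)_+-5$. Hence
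\begin{align*}
V_{\kappa,\kappa}&=(1-\kappa)k^2+\sech^2\xi-\kappa\{(k+1)^2\sech^2\xi-k^2\}_+\\
&\le(1-\kappa)k(k+2)+6-k(2-z^2)_+ .
\end{align*}
For $F(\xi)=\Psi(\sqrt k\,\xi)$, equation \eqref{Psi} now yields
\[
0\le Q_{\kappa,\kappa}(F)\le\{(1-\kappa)k(k+2)+6-kc_*\}\int F^2\,d\xi .
\]
This is the required lower bound on $1-\kappa$. \qed

\subsection*{Proof of Theorem \ref{T3}:}
\emph{Step 1: dominance over $\hat\mu_\PHB$.}
The function $\zeta$ in \eqref{rad} is continuous at $r_0$, bounded and Lipschitz. Also $\Lambda\le\Lambda_0:=(1+\log^{-2}4)/16<1/10$. By Lemma \ref{L1}, Proposition \ref{P1} applies to $\delta_\circ$. For $r>r_0$, differentiation gives $-2\zeta'-\zeta^2=\Lambda$. Therefore $S(\delta_\circ,\theta)=E_\theta W$, where
\begin{equation}\label{W}
W=D(r^2)+\frac{(k+1)^2+\Lambda}{r^2}+\frac{\cA P_\Lambda}{s^2}
\end{equation}
and, with $w_0=r_0^2$,
\[
D(w)=\Big\{4-\frac{(d-2-w)^2+\Lambda_0}{w}\Big\}1_{\{w<w_0\}} .
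\]
Lemma \ref{L1}(a) gives $W\ge D(r^2)+(k+1)^2/r^2$ almost everywhere. It thus suffices to show that $E_\theta D(r^2)>0$.

Let $f_d$ and $F_d$ be the $\chi^2_d$ density and distribution function. From $2f_d'=(d-2-w)f_d/w$ we obtain
\begin{align*}
\int_0^{w_0}\frac{(d-2-w)^2}{w}f_d\,dw&=2F_d(w_0)+2\beta f_d(w_0),\\
\int_0^{w_0}\frac{f_d}{w}\,dw&=\frac{F_d(w_0)+2f_d(w_0)}{d-2}.
\end{align*}
Hence $E_0D(r^2)\ge1.95F_d(w_0)-1.1f_d(w_0)$. On $(0,w_0)$ we have $f_d(w)\ge(w/w_0)^{d/2-1}f_d(w_0)$, so $F_d(w_0)\ge(2w_0/d)f_d(w_0)\ge\frac34f_d(w_0)$. It follows that $E_0D(r^2)>0$.

The function $D$ increases from $-\infty$ on $(0,w_0)$ and vanishes afterwards. So there is $w_1>0$ such that $D\le0$ to its left and $D\ge0$ to its right. The likelihood ratio $\mathcal L_\theta$ of the noncentral to the central $\chi_d^2$ law is positive and nondecreasing. Therefore
\[
E_\theta D(r^2)=E_0\{D(r^2)\mathcal L_\theta(r^2)\}\ge\mathcal L_\theta(w_1)\,E_0D(r^2)>0 .
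\]

\medskip\noindent\emph{Step 2: a criterion for improving on $\hat\mu_\HB$.}
Let $\mathcal T=\{x:|\xi|>\xi_{\Lambda(\tau)}\}$ and $N=d+\|\theta\|^2\ge4$. We claim that
\begin{equation}\label{crit}
\Pr\nolimits_\theta(X\notin\mathcal T)\le N^{-15}\quad\Longrightarrow\quad S(\delta_\circ,\theta)>S_\HB(\theta).
\end{equation}
On $\mathcal T$, \eqref{shift} and \eqref{W} give $W=D+k^2/s^2+(1+\Lambda)/r^2$. Off $\mathcal T$ we have $W\ge D+1/r^2$. By Step 1,
\[
S(\delta_\circ,\theta)-S_\HB(\theta)>E_\theta r^{-2}-k^2E_\theta\big(s^{-2}1_{\{X\notin\mathcal T\}}\big).
\]
The first term is at least $1/N$. Since $s(X)^2$ is stochastically at least $\chi_3^2$,
\[
E_\theta s^{-8/3}\le2^{-4/3}\,\Gamma(1/6)/\Gamma(3/2)<3 .
\]
By H\"older's inequality the second term is at most $N^2\,3^{3/4}N^{-15/4}\le1/N$. This proves \eqref{crit}.

\medskip\noindent\emph{Step 3: completion of (i).}
Let $\|\theta\|\to\infty$ within $\Theta(\gamma_d)$, and suppose that $\|x-\theta\|\le\|\theta\|^{1/2}$. Uniformly in such $\theta$ and $x$,
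\[
\ell(x)=\log\|\theta\|+O(1),\qquad \sech\xi(x)\le\Big(\frac{\gamma_d}{\log^2\|\theta\|}\Big)^{1/k}+O(\|\theta\|^{-1/2}).
\]
Thus $\sech^k\xi(x)\le\gamma_d\ell^{-2}\{1+O(1/\ell)\}$. On the other hand, Lemma \ref{L1}(b) gives
\[
\sech^k\xi_\Lambda=\gamma_d\ell^{-2}\,(1+\log^{-2}\ell)\,\{1+O(\ell^{-2/k})\}.
\]
The term $\log^{-2}\ell$ eventually exceeds both errors, so $x\in\mathcal T$ once $\|\theta\|$ is large. Finally,
\[
\Pr\nolimits_\theta(\|X-\theta\|^2>\|\theta\|)\le2^{d/2}e^{-\|\theta\|/4},
\]
which is eventually below $N^{-15}$. Now apply \eqref{crit}.

\medskip\noindent\emph{Step 4: proof of (iii).}
Put $t_0=|t(\theta)|$, $A=\{d+s(\theta)^2\}^{1/2}$ and $z=t_0/A$. Then $N=A^2(1+z^2)$, and \eqref{unif} reads
\begin{equation}\label{unif2}
k\log(1+z^2)\ge C\log(d\log N).
\end{equation}
Let $\Delta=(32\log N)^{1/2}$. The function $s$ is $1$-Lipschitz and $E_\theta s\le A$. By Gaussian concentration, the event
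\[
\mathcal E=\{|t(X)-t(\theta)|\le\Delta,\ s(X)\le A+\Delta\}
\]
fails with probability at most $3e^{-\Delta^2/2}\le N^{-15}$. By \eqref{crit}, it suffices to show that $X\in\mathcal T$ on $\mathcal E$.

Inequality \eqref{unif2} gives $z^2\ge C(\log d)/d$. Since $A^2\ge d$ and $y/\log y$ increases for $y\ge4$, we get $t_0^2\ge C\log A^2\ge C$. Also $\log(1+z^2)\le z\le t_0$. Hence $\log N\le(C^{-1}+C^{-1/2})t_0^2$, and so $\Delta\le t_0/2$ if $C$ is a large enough absolute constant. Moreover $\log N\le A^2(1+z)$, which gives $(A+\Delta)^2\le45A^2(1+z)$. On $\mathcal E$, therefore,
\[
\log\cosh^2\xi=\log\Big(1+\frac{t^2}{s^2}\Big)\ge\log\Big\{1+\frac{z^2}{180(1+z)}\Big\}\ge c_1\log(1+z^2).
\]
Here $c_1>0$ is absolute, because the ratio of the last two logarithms is continuous and positive on $(0,\infty)$, with limits $1/180$ and $1/2$ at the ends.

On $\mathcal E$ we also have $r^2\le2N+4\Delta^2\le130N$. As $r_0>1$, this gives $\ell\le6\log N$. By Lemma \ref{L1}(c) and $\Lambda\ge\ell^{-2}$,
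\[
k\log\cosh^2\xi_\Lambda\le4\log\{72(d\log N)^2\}\le20\log(d\log N).
\]
If in addition $c_1C>20$, then \eqref{unif2} and the last two displays give $|\xi|>\xi_\Lambda$, as required.

\medskip\noindent\emph{Step 5: proof of (ii).}
Suppose that an estimator with the two stated properties exists for some $c>0$. We show that $c\le\gamma_d$.

For large $\tau$, define $b(\tau)>0$ by $2^ke^{-kb(\tau)}=c/\tau^2$, and write $u=|\xi|-b(\tau)$. Since $\sech\xi\le2e^{-|\xi|}$,
\begin{equation}\label{sech}
\sech^k\xi\le c\tau^{-2}e^{-ku}.
\end{equation}
The ratio of the two sides tends to $1$ as $\tau\to\infty$, uniformly for $u\ge0$. By \eqref{sech}, points with $u\ge0$ belong to $\Theta(c)$. In view of \eqref{jensen}, Proposition \ref{P2} applies with $m=0$ for $\tau$ below some threshold and, above it,
\[
m=\frac{(k+1)^2r^2}{r^2+d}\quad(u<0),\qquad m=\frac{k^2r^2}{s^2+d}\quad(u\ge0).
\]

Fix $L>0$ and put $v(\tau,\xi)=U(u)$, where
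\[
U(u)=1+e^{ku}\quad(u\le0),\qquad U(u)=2e^{ku/2}(1-u/L)_+\quad(u>0).
\]
Consider the angular part of \eqref{hardy},
\[
J(\tau)=\int\big[4v_\xi^2\sech^k\xi-\{m-(k+1)^2\}v^2\sech^{k+2}\xi\big]\,d\xi .
\]
For $u<0$ we have $m-(k+1)^2=O(e^{-2\tau})$. For $0\le u\le L$ we have $s\to\infty$ and $\sech\xi\to0$ uniformly, so $\{m-(k+1)^2\}\sech^2\xi\to k^2$. Using \eqref{sech} and the symmetry in $\xi$, we obtain
\[
J(\tau)\le\frac{2c}{\tau^2}\bigg[4\int_{-\infty}^0U'^2e^{-ku}du+\int_0^L(4U'^2-k^2U^2)e^{-ku}du+o(1)\bigg].
\]
The first term in the bracket equals $4k$. With $y=2(1-u/L)$, the second equals $\int_0^L(4y'^2+4kyy')\,du=16/L-8k$. Thus
\begin{equation}\label{J}
J(\tau)\le-\frac{c}{\tau^2}\Big\{8k-\frac{32}{L}-o(1)\Big\}.
\end{equation}

For the radial part, bounded convergence gives $\int v^2\sech^{k+2}\xi\,d\xi\to B_d$. Since $b'(\tau)=2/(k\tau)$, \eqref{sech} gives $\int v_\tau^2\sech^{k+2}\xi\,d\xi=O(\tau^{-4})$. Fix $\epsilon>0$ and take $H=h(\tau)v(\tau,\xi)$, so that
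\[
H_\tau^2\le(1+\epsilon)h'^2v^2+(1+1/\epsilon)h^2v_\tau^2 .
\]
By \eqref{hardy} and \eqref{J}, there is $\tau_1$ such that
\begin{equation}\label{last}
4(1+\epsilon)^2B_d\int h'^2\,d\tau\ge\Big\{c\Big(8k-\frac{32}L\Big)-\epsilon\Big\}\int\frac{h^2}{\tau^2}\,d\tau
\end{equation}
for every smooth $h$ with compact support in $(\tau_1,\infty)$.

Choose $h(\tau)=\sqrt\tau\,h_0(j^{-1}\log\tau)$, where $h_0\ne0$ is smooth and supported in $[1,2]$, and $j$ is large. Then
\[
\frac{4\int h'^2\,d\tau}{\int h^2\tau^{-2}\,d\tau}=1+\frac{4\int h_0'^2}{j^2\int h_0^2}\longrightarrow1\qquad(j\to\infty).
\]
So \eqref{last} implies $(1+\epsilon)^2B_d\ge c(8k-32/L)-\epsilon$. Letting $\epsilon\to0$ and then $L\to\infty$ gives $c\le B_d/(8k)=\gamma_d$. \qed

\end{document}
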